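# Affine-Invariant Optimization in Random Order and the Minimax Risk of Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze *Follow the Bagged Leader*, an affine-invariant algorithm with no regularizer or step size, which plays the average of the minimizers of all half-samples of the past losses. Suppose that the losses are convex and Lipschitz, arrive in random order, and are revealed in full. Then its expected regret is at most three times the bound of the best preconditioner in hindsight, with no factor depending on dimension or rank. Its expected error is also controlled by a localized Rademacher complexity of *linear* functions, which gives fast rates when only the average loss is curved. As an application, we determine the minimax excess risk of stochastic convex optimization, up to an absolute constant, for every compact convex domain in $\mathbb R^d$ and every seminorm in which the losses are Lipschitz. In each such geometry, convex losses are statistically no harder than linear ones.

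## 1 Introduction

In online convex optimization, a learner selects points $x_1,\dots,x_T$ from a compact convex set $\mathcal X\subset\mathbb R^d$ and is shown a convex loss $f_t$ after each selection. Its performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

Gradient descent with a preconditioner $H\succ0$ has regret $O(D_HG_H\sqrt T)$. Here $D_H$ is the diameter of $\mathcal X$ and $G_H$ is the root-mean-square Lipschitz constant of the losses, both in the norm induced by $H$. A learner that knew the best preconditioner in advance would therefore attain the order

$$\inf_{H\succ0}D_HG_H\sqrt T. \tag{1}$$

Koren and Livni [15] studied what can be done without this knowledge. The guarantee of their affine-invariant Online Lazy Newton algorithm is within a factor of about $\sqrt r$ of (1), where $r$ is the rank of the gradients.

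The same difficulty arises when the losses are independent samples. For linear losses, empirical risk minimization (ERM) exploits the geometry of the problem without being told what it is. For convex losses, ERM can fail completely in high dimension [9, 21]. The usual remedies, regularization and mirror descent, require the learner to choose a geometry. Their standard guarantees also rest on uniform convexity, which is a condition for learning against an adversary.

This raises two questions. Can (1) be attained when the order of the losses is not adversarial? And what is the statistical difficulty of convex optimization in a general geometry?

One algorithm answers both: minimize the loss on each half-sample of the data, and average the minimizers. Every one of these minimizers may have constant error. We show that their average nevertheless satisfies the bounds one would expect for linear losses. In random order it attains (1) up to a factor of 3. It also adapts to growth of the average loss around its minimizer, in whichever Euclidean norm gives the best rate.

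Our main application is to stochastic convex optimization. For every domain and every Lipschitz seminorm, the minimax excess risk equals the worst-case Rademacher complexity of the corresponding linear problem, up to an absolute constant. One rule attains it in all geometries at once. For some norms, this rate cannot be obtained by converting an adversarial regret bound.

### 1.1 Related work

AdaGrad [8] and related methods [19] compete with structured families of preconditioners against an adversary. Online Lazy Newton [15] competes with all preconditioners at a cost that depends on the rank. Lawrence et al. [16] use model selection to adapt to several given geometries in the stochastic setting. Gonen and Shalev-Shwartz [12] observed that the invariance of ERM provides the best preconditioner for free in exp-concave generalized linear problems. The random-order model was studied by Garber et al. [10] and Sherman et al. [22], who obtain fast rates for smooth losses with a strongly convex average. They allow nonconvex individual losses. We require convexity, but neither smoothness nor knowledge of the norm.

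For general geometries, Srebro, Sridharan and Tewari [24] showed that mirror descent is nearly optimal against an adversary, with a rate governed by martingale type. The statistical lower bound from linear losses is governed by Rademacher type. Carmon, Livni and Yehudayoff [6] bound the sample complexity of ERM by that of the linear problem plus a term linear in the dimension. Our Theorem 5 matches the linear lower bound with no dimension term and no assumption on the geometry.

The averaging scheme is Breiman's bagging [4], in the subsampled form of Bühlmann and Yu [5]. Li and Tewari [17] study a single subsampled leader in finite games. Closest to our analysis are Soloff, Barber and Willett [23], who show that bagging makes any algorithm with bounded outputs in a Hilbert space stable on average. Their idea underlies the Euclidean case of our Theorem 1. Hanneke and Shaeiri [13] use bagging of robust ERMs, averaged over prefixes, for adversarially robust classification.

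Our localized complexity is modeled on those of [2, 18]. Those analyses rely on uniform convergence of the losses, which fails here, so we localize by a different argument. Our high-probability bound uses the forward and backward martingale technique of Aden-Ali et al. [1].

## 2 Setup and Main Results

A *loss* is a convex function $f:\mathcal X\to\mathbb R$, together with a compact set $\partial f\subset\mathbb R^d$ that contains a subgradient of $f$ at each point of $\mathcal X$. The sets $\partial f$ appear only in the analysis. We consider two models.

* **Random order.** An adversary fixes a list of $T$ losses, and $f_1,\dots,f_T$ is a uniformly random permutation of the list.
* **Independent samples.** The losses are i.i.d., and both $\max_{\mathcal X}|f_1|$ and $\max_{g\in\partial f_1}\|g\|_2$ are integrable.

In both models the learner may minimize any sum of past losses. Let $F=\mathbb E f_1$, with minimizer $x^\star$ and minimum $F^\star$. The *error* in round $t$ is

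$$e_t=\mathbb E f_t(x_t)-F^\star .$$

In random order, $\sum_t e_t=\mathbb E\,\mathrm{Regret}_T$. With independent samples, $e_t=\mathbb EF(x_t)-F^\star$ is the expected excess risk.

**Notation.** For $H\succ0$, let $\|x\|_H=\sqrt{x^\top Hx}$ and $\|g\|_H^*=\|g\|_{H^{-1}}$, and put

$$D_H=\max_{x,y\in\mathcal X}\|x-y\|_H,\qquad G_H^2=\mathbb E\max_{g\in\partial f_1}(\|g\|_H^*)^2 .$$

Thus $G_H$ refers to Lipschitz constants over all of $\mathcal X$. We write $[n]=\{1,\dots,n\}$, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

### 2.1 Main Results

Our results concern Algorithm 1, described in Section 3. The first is stated in terms of the Rademacher complexity of the linearized losses,

$$\mathcal R_m=\mathbb E\max_{g_1\in\partial f_1,\dots,g_m\in\partial f_m}\ \mathbb E_\sigma\max_{x\in\mathcal X}\sum_{j=1}^m\sigma_jg_j^\top x .$$

The gradients are chosen *before* the signs are drawn. For this reason $\mathcal R_m$ can be small when the Rademacher complexity of the losses themselves is of order $m$.

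**Theorem 1.** *In either model, Algorithm 1 satisfies*

$$e_t\le \frac{2\mathcal R_{m(t)}}{m(t)},\qquad m(t)=\max\{1,\lfloor t/2\rfloor\}.$$

*In particular, in random order,*

$$\mathbb E\,\mathrm{Regret}_T\le 3\inf_{H\succ0}D_HG_H\sqrt T .$$

The second result shows that points with a large average loss contribute little to the error. Define the localized complexity

$$\Psi_m=\mathbb E\max_{g_1\in\partial f_1,\dots,g_m\in\partial f_m}\ \mathbb E_\sigma\max_{x\in\mathcal X}\Big[\frac8m\sum_{j=1}^m\sigma_jg_j^\top x-\big(F(x)-F^\star\big)\Big].$$

**Theorem 2.** *In either model, Algorithm 1 satisfies*

$$e_t\le\sum_{j=1}^\infty2^{-j}\,\Psi_{m_j},\qquad m_j=\max\Big\{1,\Big\lfloor \frac t{8j^2}\Big\rfloor\Big\}.$$

*In particular, if $a>0$ and $\Psi_m\le Am^{-a}$ for all $m\le t$, then $e_t\le c_aAt^{-a}$, where $c_a$ depends only on $a$.*

**Corollary 3.** *In either model, suppose that $F(x)-F^\star\ge\frac1\kappa\|x-x^\star\|_H^\kappa$ on $\mathcal X$, for some $H\succ0$ and $\kappa\ge2$. Then*

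$$e_t\le\Big(\frac{80\,G_H}{\sqrt t}\Big)^{\kappa/(\kappa-1)} .$$

*For $\kappa=2$, the expected regret in random order is $O(G_H^2\log(2T))$.*

The algorithm is given neither $H$ nor $\kappa$, and the individual losses need only be convex.

### 2.2 Discussion

Suppose that all the sets $\partial f$ lie in a bounded subset of an $r$-dimensional subspace, and that $g^\top(x-y)\le C$ for all these gradients and all $x,y\in\mathcal X$. As in [15], John's theorem applied to the symmetric convex hull of the gradients gives

$$\inf_{H\succ0} D_HG_H\le C\sqrt r. \tag{2}$$

Theorem 1 then yields expected regret at most $3C\sqrt{rT}$ in random order. When a better preconditioner exists, the factor $\sqrt r$ improves accordingly.

The averaging is essential. Following [21], take $f(x)=\sum_j\alpha_jx_j^2$ on the Euclidean unit ball, with $\alpha$ uniform in $\{0,1\}^d$. If $d\gg2^t$, then with high probability some coordinate is absent from all of the first $t$ losses. The corresponding basis vector is an empirical minimizer with excess risk $1/2$. Corollary 3 gives error $O(1/t)$ for the average, whichever rule selects the minimizers.

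Our two assumptions are also needed. Without either one, the factor $\sqrt r$ of [15] is necessary up to a logarithm.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for all $T\ge r\ge2$, the following holds on a suitable simplex $\mathcal X$. Consider a learner that either*

*(i) sees each loss in full, but in adversarial order, or*

*(ii) receives the losses in random order, but sees only $f_t(x_t)$ and one subgradient at $x_t$.*

*Then there is a list of losses whose gradients have rank at most $r$, for which the quantity in (1) is positive and*

$$\mathbb E\,\mathrm{Regret}_T\ge \frac{c\sqrt r}{\log r}\,\inf_{H\succ0}D_HG_H\sqrt T .$$

## 3 The Follow the Bagged Leader Algorithm

Fix any measurable rule that assigns to each finite multiset of losses a minimizer of their sum. Write $u_I$ for its output on $(f_i)_{i\in I}$.

> **Algorithm 1: Follow the Bagged Leader**
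>
> Play an arbitrary fixed $x_1\in\mathcal X$ and observe $f_1$.
>
> For $t=2,\dots,T$, set $k=\lceil t/2\rceil$, play
> $$x_t=\binom{t-1}{k}^{-1}\sum_{I\subseteq[t-1],\ |I|=k}u_I,$$
> and observe $f_t$.

The only operations are minimization and averaging, and both commute with invertible affine maps. If $u_I$ is the centroid of the set of minimizers, the algorithm is exactly affine-invariant. Our bounds hold for every selection rule.

The analysis compares two averages for each loss $f_i$: the average over the subsamples that contain $i$, and the average over those that do not. The first has small loss by convexity. The second is what the algorithm would play if $f_i$ came last. Their difference measures the correlation of $u_I$ with the event $i\in I$, and summing these correlations against fixed gradients produces a linear Rademacher average.

The exact average has exponentially many terms, but it can be sampled. Let $\hat x_t$ be the mean of $u_I$ over $B$ independent uniform subsets $I$. Given the losses, $\mathbb E\|\hat x_t-x_t\|_H^2\le D_H^2/B$ for every $H$. Playing $\hat x_t$ therefore increases $e_t$ by at most $\inf_HD_HG_H/\sqrt B$.

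With $B=t$, the regret bound of Theorem 1 holds with 5 in place of 3. Under the assumptions of (2), taking $B=rt^2$ increases $e_t$ by at most $C/t$.

## 4 Application: Stochastic Convex Optimization in Every Geometry

Let $\mathcal G\subset\mathbb R^d$ be compact, convex and symmetric. Losses with $\partial f\subseteq\mathcal G$ are those that are 1-Lipschitz for the seminorm $x\mapsto\max_{g\in\mathcal G}g^\top x$. We assume no relation between $\mathcal G$ and $\mathcal X$.

Let $V_n(\mathcal X,\mathcal G)$ be the minimax expected excess risk given $n$ i.i.d. such losses. The infimum is over all learners with output in $\mathcal X$, including randomized learners that know $\mathcal G$. Define

$$R_n=\max_{g_1,\dots,g_n\in\mathcal G}\mathbb E\max_{x\in\mathcal X}\sum_{j=1}^n\sigma_jg_j^\top x,\qquad C=\max_{g\in\mathcal G,\ x,y\in\mathcal X}g^\top(x-y).$$

**Theorem 5.** *For every $\mathcal X$, $\mathcal G$ and $n\ge1$,*

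$$\frac{R_n}{6n}\le V_n(\mathcal X,\mathcal G)\le\frac{12R_n}{n}.$$

*The lower bound holds already for linear losses. The upper bound is attained by the average $\bar x=\frac1n\sum_{t=1}^nx_t$ of the iterates of Algorithm 1. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(\bar x)-F^\star\le\frac{12R_n}{n}+C\sqrt{\frac{8\log(2/\delta)}n}.$$

The localized complexity also gives a lower bound. For a Lipschitz convex function $F_0$ on $\mathcal X$, let

$$\psi_n(F_0,\mathcal G)=\max_{g_1,\dots,g_n\in\mathcal G}\mathbb E\max_{x\in\mathcal X}\Big[\frac1n\sum_{j=1}^n\sigma_jg_j^\top x-\big(F_0(x)-\min F_0\big)\Big].$$

When $\partial f\subseteq\mathcal G$, the quantity in Theorem 2 satisfies $\Psi_m\le\psi_m(F,8\mathcal G)$.

**Theorem 6.** *For every $F_0$, $\mathcal G$ and $n$, and every learner, there is a distribution on $\{x\mapsto F_0(x)-g^\top x: g\in\mathcal G\}$ on which the expected excess risk from $n$ samples is at least $\frac12\psi_n(F_0,\mathcal G/3)$.*

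This lower bound is a worst case over linear perturbations of $F_0$. It uses the same functional as Theorem 2, with a different constant scaling. We claim tightness up to an absolute factor only for Theorem 5.

Theorem 5 separates stochastic from adversarial optimization even for Lipschitz losses on a unit ball.

**Corollary 7.** *There is an absolute constant $K$ such that, for every $T$, some finite-dimensional norm has the following properties for convex 1-Lipschitz losses on its unit ball. The minimax excess risk is at most $K/\sqrt n$ for all $n$. Against an adversary, every learner can be forced to have expected regret at least $T/4$ in $T$ rounds.*

For these norms, online-to-batch conversion of a worst-case regret bound guarantees only constant error at $n=T$, whereas the true rate is $O(1/\sqrt n)$.

## 5 Analysis

We start with three lemmas. Fix a subsample size $k\ge1$. For a set $J$ of at least $k$ indices, let $z_J$ be the average of $u_I$ over the $k$-subsets $I\subseteq J$. Thus $x_t=z_{[t-1]}$ when $k=\lceil t/2\rceil$.

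Given $M$ with $k<M\le2k$, and $i\in[M]$, put $a_i=z_{[M]\setminus\{i\}}$. Let $b_i$ be the average of $u_I$ over the $k$-subsets of $[M]$ that contain $i$. The first two lemmas hold for any fixed losses $f_1,\dots,f_M$.

**Lemma 8.** $\ \sum_{i=1}^Mf_i(b_i)\le\min_{x\in\mathcal X}\sum_{i=1}^Mf_i(x)$.

*Proof.* Let $I$ be a uniform $k$-subset of $[M]$. By Jensen's inequality,

$$f_i(b_i)\le\mathbb E[f_i(u_I)\mid i\in I]=\frac Mk\,\mathbb E\big[\mathbf 1_{i\in I}f_i(u_I)\big].$$

Summing over $i$ and using the optimality of $u_I$, we obtain for every $x\in\mathcal X$

$$\sum_if_i(b_i)\le\frac Mk\,\mathbb E\sum_{i\in I}f_i(u_I)\le\frac Mk\,\mathbb E\sum_{i\in I}f_i(x)=\sum_if_i(x).\qquad\square$$

The next lemma bounds the leave-one-out error by a correlation with a *partially averaged* minimizer $z_J$. The freedom to choose $|J|$ is what later gives localization.

**Lemma 9.** *Let $g_i\in\partial f_i$ be a subgradient at $a_i$, and let $1\le m\le M-k$. Draw distinct indices $i_1,\dots,i_m,i'_1,\dots,i'_m$ uniformly from $[M]$, and set*

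$$J=[M]\setminus\{i_1,\dots,i_m\},\qquad v=\frac1m\sum_{j=1}^m(g_{i_j}-g_{i'_j}).$$

*Then*

$$\frac1M\sum_{i=1}^Mf_i(a_i)-\min_{x\in\mathcal X}\frac1M\sum_{i=1}^Mf_i(x)\le\frac{M-m}{k}\,\mathbb E\big[v^\top z_J\big]. \tag{3}$$

*Furthermore, every convex $h:\mathbb R^d\to\mathbb R$ satisfies*

$$\mathbb E\,h(v)\le\mathbb E\,h\Big(\frac2m\sum_{j=1}^m\sigma_jg_{i_j}\Big). \tag{4}$$

*Proof.* The indices can be drawn because $2m\le2(M-k)\le M$. By Lemma 8 and the subgradient inequality, the left side of (3) is at most

$$\frac1M\sum_i\big(f_i(a_i)-f_i(b_i)\big)\le\frac1M\sum_ig_i^\top(a_i-b_i).$$

Let $I$ be a uniform $k$-subset of $J$, so that $z_J$ is the conditional mean of $u_I$.

Given $i_j=i$, the set $I$ is uniform among the $k$-subsets of $[M]$ that omit $i$. Given $i'_j=i$, we have $i\in J$, so $I$ contains $i$ with probability $k/(M-m)$. Conditioned further on whether it contains $i$, the set $I$ is uniform among the subsets of that kind. Hence

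$$\mathbb E[z_J\mid i_j=i]=a_i,\qquad \mathbb E[z_J\mid i'_j=i]=a_i-\frac k{M-m}(a_i-b_i).$$

The vectors $g_i$ do not depend on the drawn indices, so

$$\mathbb E\big[v^\top z_J\big]=\frac k{M-m}\cdot\frac1M\sum_ig_i^\top(a_i-b_i).$$

This proves (3).

Exchanging $i_j$ with $i'_j$ preserves the distribution of the indices. Thus $v$ has the same law as the average of $\frac2m\sum_j\sigma_jg_{i_j}$ and $-\frac2m\sum_j\sigma_jg_{i'_j}$. These two vectors are identically distributed, and convexity gives (4). $\square$

We now return to random losses. In both models the sequence is exchangeable, and

$$\mathbb E\min_{x\in\mathcal X}\frac1M\sum_{i=1}^Mf_i(x)\le F^\star. \tag{5}$$

For $k\le N<T$, define the held-out error

$$\varepsilon_N=\mathbb Ef_{N+1}(z_{[N]})-F^\star.$$

By exchangeability, $\mathbb Ef_i(a_i)-F^\star=\varepsilon_{M-1}$ for each $i\in[M]$. By (5), the expectation of the left side of (3) is therefore at least $\varepsilon_{M-1}$.

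**Lemma 10.** *In either model, if $k<N\le2k$ and $N<T$, then $\mathbb EF(z_{[N]})-F^\star\le\varepsilon_{N-1}$.*

*Proof.* Define $a_i$ and $b_i$ with $M=N$. Since $z_{[N]}=\frac1N\sum_ia_i$, Jensen's inequality and exchangeability give $\varepsilon_N\le\varepsilon_{N-1}$. For independent samples, $\mathbb EF(z_{[N]})-F^\star=\varepsilon_N$, and the claim follows.

In random order, $F=\frac1T\sum_{i\le T}f_i$. Each $i>N$ satisfies $\mathbb Ef_i(z_{[N]})-F^\star=\varepsilon_N$. For $i\le N$, write $z_{[N]}=\frac kNb_i+\frac{N-k}Na_i$. Convexity, Lemma 8 and (5) give

$$\sum_{i\le N}\big(\mathbb Ef_i(z_{[N]})-F^\star\big)\le(N-k)\,\varepsilon_{N-1}.$$

Consequently,

$$0\le\mathbb EF(z_{[N]})-F^\star\le\frac{(T-N)\varepsilon_N+(N-k)\varepsilon_{N-1}}T\le\frac{T-k}T\,\varepsilon_{N-1}.$$

In particular $\varepsilon_{N-1}\ge0$, and the claim follows. $\square$

We turn to the theorems.

*Proof of Theorem 1.* For $t\ge2$, apply Lemma 9 with $M=t$, $k=\lceil t/2\rceil$ and $m=\lfloor t/2\rfloor$, so that $(M-m)/k=1$. Bound $v^\top z_J$ by $\max_{x\in\mathcal X}v^\top x$, and apply (4) to this convex function of $v$. For every fixed list $f_1,\dots,f_t$, this gives

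$$\frac1t\sum_{i=1}^tf_i(a_i)-\min_{x\in\mathcal X}\frac1t\sum_{i=1}^tf_i(x)\le\frac2m\,\mathbb E\max_{x\in\mathcal X}\sum_{j=1}^m\sigma_jg_{i_j}^\top x . \tag{6}$$

The inequality also holds for $t=1$, with $a_1=x_1$ and $m=i_1=1$, because

$$f_1(x_1)-\min f_1\le\max_{x,y\in\mathcal X}g_1^\top(x-y)=2\,\mathbb E\max_{x\in\mathcal X}\sigma_1g_1^\top x.$$

Now take expectations over the losses. The tuple $(f_{i_1},\dots,f_{i_m})$ has the same law as $(f_1,\dots,f_m)$, so $e_t\le2\mathcal R_m/m$.

For the second claim, fix $g_1,\dots,g_m$ and let $w=\sum_j\sigma_jg_j$. Since $w$ is symmetric,

$$\mathbb E\max_{x}w^\top x=\tfrac12\,\mathbb E\max_{x,y}w^\top(x-y)\le\tfrac12D_H\Big(\sum_j(\|g_j\|_H^*)^2\Big)^{1/2}.$$

Hence $\mathcal R_m\le\frac12D_HG_H\sqrt m$, and $e_t\le D_HG_H/\sqrt{m(t)}$ for every $H$. Finally,

$$\sum_{t=1}^T m(t)^{-1/2}\le1+2\sum_{1\le m\le T/2}m^{-1/2}\le3\sqrt T, \tag{7}$$

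where we used $\sum_{m\le s}m^{-1/2}\le2\sqrt s-1$ for $s\ge1$. $\square$

*Proof of Theorem 2.* Let

$$h(w)=\max_{x\in\mathcal X}\big[w^\top x-(F(x)-F^\star)\big].$$

We first establish a crude bound. Write $\operatorname{osc}f=\max_{\mathcal X}f-\min_{\mathcal X}f$. Let $x$ maximize a loss $f$, let $y$ minimize it, and let $g\in\partial f$ be a subgradient at $x$. Then $g^\top(x-y)\ge\operatorname{osc}f$, so

$$\tfrac12\big(h(8g)+h(-8g)\big)\ge4\operatorname{osc}f-\operatorname{osc}F.$$

Since $\operatorname{osc}F\le\mathbb E\operatorname{osc}f_1$, it follows that $\mathbb E\operatorname{osc}f_1\le\Psi_1$. Therefore $e_1\le\Psi_1$, which is the theorem for $t=1$. Similarly,

$$\varepsilon_N\le\Psi_1\quad\text{for every }N. \tag{8}$$

Now fix $t\ge2$ and $k=\lceil t/2\rceil$, so that $e_t=\varepsilon_{t-1}$. The subsample size $k$ stays fixed for the rest of the proof. We claim that

$$\varepsilon_N\le\tfrac12\varepsilon_{N-m}+\tfrac12\Psi_m\qquad\text{whenever } m\ge1\text{ and }k+m\le N\le t-1. \tag{9}$$

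To prove this, apply Lemma 9 with $M=N+1\le2k$, and put $\gamma=(M-m)/k\le2$. By the definition of $h$,

$$\gamma\,v^\top z_J\le\tfrac12\big(F(z_J)-F^\star\big)+\tfrac12h(2\gamma v).$$

Take expectations over both the indices and the losses. By (3), the left side is at least $\varepsilon_N$.

For the first term on the right, note that $k<|J|=N-m+1\le t-1$. Exchangeability and Lemma 10 give $\mathbb EF(z_J)-F^\star\le\varepsilon_{N-m}$.

For the second term, (4) gives

$$\mathbb Eh(2\gamma v)\le\mathbb Eh\Big(\frac{4\gamma}m\sum_j\sigma_jg_{i_j}\Big)\le\Psi_m.$$

The last step uses $4\gamma\le8$ and the fact that $s\mapsto\mathbb E_\sigma h(s\sum_j\sigma_jg_{i_j})$ is even and convex, hence nondecreasing for $s\ge0$. This proves (9).

Let $L$ be the number of positive integers $j$ with $8j^2\le t$. If $L\ge1$, then $t\ge8$ and

$$\sum_{j\le L}m_j\le\frac{\pi^2t}{48}\le\lfloor t/2\rfloor-1=t-1-k.$$

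We may therefore apply (9) successively with $m=m_1,\dots,m_L$, starting at $N=t-1$, and finish with (8). This yields

$$e_t\le\sum_{j=1}^L2^{-j}\Psi_{m_j}+2^{-L}\Psi_1,$$

which also holds for $L=0$. Since $m_j=1$ for $j>L$, this is the stated bound.

Finally, $m_j\ge t/(16j^2)$ for all $j$. So the assumption $\Psi_m\le Am^{-a}$ implies

$$e_t\le A\sum_{j\ge1}2^{-j}\Big(\frac{16j^2}t\Big)^a, \tag{10}$$

and the series converges. $\square$

*Proof of Corollary 3.* Let $a=\kappa/(2\kappa-2)\in(\frac12,1]$. By the growth assumption and Young's inequality,

$$h(w)\le w^\top x^\star+(\|w\|_H^*)^{2a}.$$

The linear term vanishes when averaged over the signs, so Jensen's inequality gives $\Psi_m\le(64G_H^2/m)^a$. Since $\sum_j2^{-j}j^2=6$, inequality (10) and concavity give

$$e_t\le(6144\,G_H^2/t)^a\le(80\,G_H/\sqrt t)^{2a}.$$

For $\kappa=2$, summing over $t$ gives the regret bound. $\square$

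*Proof of Theorem 6.* Normalize $\min F_0=0$, and let $h(w)=\max_{x\in\mathcal X}[w^\top x-F_0(x)]$. This function is convex, with $h(0)=0$. Write $\psi=\psi_n(F_0,\mathcal G/3)$, and choose $g_1,\dots,g_n\in\mathcal G$ such that

$$\psi=\mathbb Eh(w),\qquad w=\frac1{3n}\sum_j\sigma_jg_j.$$

Draw independent uniform signs $s_{j\ell}$ for $(j,\ell)\in[n]\times[3]$. Given these signs, a sample is the loss $F_0(x)-s_{j\ell}g_j^\top x$ for a uniform pair $(j,\ell)$. The mean loss is $F_0(x)-v^\top x$, where $v=\frac1{3n}\sum_{j,\ell}s_{j\ell}g_j$, and its minimum is $-h(v)$.

Take $\sigma_j$ to be the majority of $s_{j1},s_{j2},s_{j3}$. These majorities are independent uniform signs, and $\mathbb E[v\mid\sigma]=\frac32w$. Convexity and $h(0)=0$ give

$$\mathbb Eh(v)\ge\mathbb Eh(\tfrac32w)\ge\tfrac32\psi.$$

Now reveal to the learner the sampled pairs and their signs. Given this information, the conditional mean of $v$ is

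$$v'=\frac1{3n}\sum_{(j,\ell)\text{ seen}}s_{j\ell}g_j,$$

where each seen pair is counted once. The conditional expected risk of any output is thus at least $-h(v')$.

Given which pairs were seen, $3nv'$ is a sum of at most $n$ elements of $\mathcal G$ with independent uniform signs. As $0\in\mathcal G$, we have $\mathbb Eh(v')\le\psi$. The excess risk averaged over $s$ is therefore at least $\frac32\psi-\psi$, and some fixed $s$ attains this bound. $\square$

*Proof of Theorem 5.* The lower bound is Theorem 6 with $F_0=0$, since $\psi_n(0,\mathcal G/3)=R_n/(3n)$.

For the upper bound, we first compare $R_m$ with $R_n$ for $m\le n$. Let $q=\lfloor n/m\rfloor\ge n/(2m)$. Take vectors attaining $R_m$, repeat each one $q$ times, and pad the list with zeros. Condition on the sign of each block sum, breaking ties by a fair coin. By Khintchine's inequality, a sum of $q$ uniform signs has expected absolute value at least $\sqrt{q/2}$. Jensen's inequality then gives $R_n\ge\sqrt{q/2}\,R_m$, so $R_m\le2\sqrt{m/n}\,R_n$. Together with (7), this yields

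$$\sum_{t=1}^n\frac{2R_{m(t)}}{m(t)}\le12R_n. \tag{11}$$

Since $\mathcal R_m\le R_m$, Theorem 1 and the convexity of $F$ give $\mathbb EF(\bar x)-F^\star\le12R_n/n$.

For the tail bound, let $Z_t=f_t(x_t)-f_t(x^\star)\in[-C,C]$ and $\Delta=C\sqrt{2n\log(2/\delta)}$. We have $\mathbb E[Z_t\mid f_1,\dots,f_{t-1}]=F(x_t)-F^\star$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_t\big(F(x_t)-F^\star\big)\le\sum_tZ_t+\Delta.$$

To bound $\sum_tZ_t$, generate the sample by drawing an i.i.d. list and then permuting it uniformly. Condition on the list, and reveal the permutation backwards, from position $n$ to position $1$.

Just before position $t$ is revealed, $t$ entries remain. The entry $i$ placed at position $t$ is uniform among them, and $x_t$ is the corresponding leave-one-out average $a_i$. Thus $Z_t$ is determined at this step. By (6), its conditional mean is at most $2R_{m(t)}/m(t)$.

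Azuma–Hoeffding and (11) give $\sum_tZ_t\le12R_n+\Delta$ with probability at least $1-\delta/2$. A union bound and the convexity of $F$ complete the proof. $\square$

*Proof of Corollary 7.* We use two theorems of James [14].

* There is a nonreflexive Banach space $Y$ of type 2. That is, for some constant $\tau$, every finite sequence in $Y$ satisfies $\mathbb E\|\sum_j\sigma_jy_j\|\le\tau(\sum_j\|y_j\|^2)^{1/2}$.
* Every nonreflexive Banach space has vectors $y_j$ and functionals $\phi_i$, all of norm at most 1, with $\phi_i(y_j)=\frac12\mathbf 1_{i\le j}$.

Let $\mathcal G$ be the unit ball of $\operatorname{span}(y_1,\dots,y_{2^T})\subset Y$, and let $\mathcal X$ be the unit ball of its dual. Then $R_n\le\tau\sqrt n$, so Theorem 5 gives the first claim with $K=12\tau$.

For the second claim, the adversary draws $i\in[2^T]$ uniformly and performs a binary search for it. In each round, let $j$ be the last index in the lower half of the current interval. The loss is $-x(y_j)$ if $i\le j$, and $x(y_j)$ otherwise.

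The sign is uniform given the past, so the learner's expected loss is zero. The restriction of $\phi_i$ belongs to $\mathcal X$ and has expected loss $-1/4$ in each round. $\square$

*Proof of Proposition 4.* We use a branching construction, as in [7, 11]. Let $B=16r^2$, and let $\mathcal X$ be the simplex over the strings $[B]^r$. Draw a string $\theta$ uniformly, and let $A_j$ be the set of strings that share its first $j$ symbols. Write $x(A)$ for the mass that $x$ assigns to $A$.

In both cases, $r$ of the losses will have their gradients in $\{-\mathbf 1_{A_1},\dots,-\mathbf 1_{A_r}\}$. The other $T-r$ losses will be zero.

We first bound (1). Consider the disjoint cells $A_r,\ A_{r-1}\setminus A_r,\ \dots,\ A_1\setminus A_2$, in this order. For each dyadic interval $Q\subseteq[r]$, let $C_Q$ be the union of the cells indexed by $Q$. Put $L=1+\lfloor\log_2r\rfloor$ and

$$\|x\|_H^2=\|x\|_2^2+\sum_Qx(C_Q)^2 .$$

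The intervals have $L$ possible lengths, and intervals of equal length are disjoint, so $D_H^2\le2L+2$. Each $A_j$ is a disjoint union of at most $L$ sets $C_Q$, so $\|\mathbf 1_{A_j}\|_H^*\le\sqrt L$. Hence $G_H^2\le rL/T$, and (1) is at most $2L\sqrt r$. It is positive because each $\mathbf 1_{A_j}$ is nonconstant on $\mathcal X$. It remains to force expected regret at least $3r/8$ on average over $\theta$.

In case (i), take $f_t(x)=1-x(A_t)$ for $t\le r$. The vertex $\theta$ has zero loss. The point $x_t$ depends only on the first $t-1$ symbols of $\theta$, so $\mathbb E\,x_t(A_t)\le1/B$. The expected regret is at least $r/2$.

In case (ii), we use a maximum of affine functions in the manner of [20]. The nonzero losses are $r$ copies of

$$\varphi(x)=\max_{1\le j\le r}\Big(1-x(A_j)-\frac j{4r}\Big).$$

The oracle returns the gradient of the first maximizing term. The vertex $\theta$ minimizes $\varphi$, with value $-1/(4r)$, so the regret is nonnegative in every round.

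Consider a modified run in which, at the $\ell$-th occurrence of $\varphi$, the oracle uses only the terms $j\le\ell$. The point $x^{(\ell)}$ played at that occurrence depends on $\theta$ only through its first $\ell-1$ symbols. Thus $\mathbb E\,x^{(\ell)}(A_\ell)\le1/B$. By Markov's inequality and a union bound, with probability at least $3/4$,

$$x^{(\ell)}(A_\ell)\le\frac1{4r}\qquad\text{for all }\ell\le r.$$

On this event, no term $j>\ell$ exceeds term $\ell$ at $x^{(\ell)}$, so the modified run coincides with the true run. Also $\varphi(x^{(\ell)})\ge1-\frac1{4r}-\frac14\ge\frac12$ for each $\ell$. The expected regret is therefore at least $3r/8$. $\square$
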